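# The Complexity of Approximate Inference in Probabilistic Dependency Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic dependency graph (PDG) combines conditional distributions that may conflict. We determine how hard it is to reason approximately with a PDG whose conditional distributions are given by circuits, as they are when they come from neural networks. For every graph, distinguishing consistent PDGs from noticeably inconsistent ones is either in AM or PSPACE-complete, and a simple graphical test says which. Two edges can already be hard. The dependence on the trade-off parameter $\gamma$ is equally sharp: approximating the optimal score is PSPACE-complete for $\gamma<1$, in $\mathrm{BPP}^{\mathrm{NP}}$ for $\gamma=1$, and NEXP-complete for $\gamma>1$. Unless the polynomial hierarchy collapses, $\gamma=1$ is therefore the only value at which PDGs can be approximated by polynomial-size factor graphs, even given hidden variables, circuit factors, and unlimited time to find them.

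## 1 Introduction

Richardson and Halpern (2021) introduced PDGs as a way of holding several conditional probability distributions (cpds) at once, whether or not they agree. They showed that a PDG is a factor graph at one value of a parameter $\gamma$, and argued that factor graphs cannot imitate PDGs in general. They left inference open, expecting that the usual approximation methods would carry over.

For cpds given as tables, Richardson, Halpern, and De Sa (2023) gave an inference algorithm for graphs of bounded treewidth. Many uses of PDGs look quite different (Richardson 2022). The graph is tiny, the values are images or texts, and the cpds are programs. Does a small graph still help? Three examples show that it depends on the graph.

**Example 1 (an autoencoder).** Mira has a prior $p(Z)$, a decoder $p(X\mid Z)$, an encoder $q(Z\mid X)$, and a simulator $q(X)$ for her data. With a one-valued variable $\mathbb 1$, these form the PDG $\mathbb 1\to Z\rightleftarrows X\leftarrow\mathbb 1$. She can generate a pair $(Z,X)$ from either end, and her beliefs are consistent exactly when the two procedures have the same distribution. If they are, she can answer queries by sampling. □

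**Example 2 (believing less).** Mira discards the prior and the encoder, leaving $Z\to X\leftarrow\mathbb 1$. This PDG is consistent if some distribution on $Z$ makes the decoder reproduce the data, so she tries to train a network that generates one. Our results imply that this can fail however well she trains it. The PDG may be consistent although no small network or factor graph comes close to satisfying it, unless the polynomial hierarchy collapses. □

**Example 3 (translators).** Mira has randomized translators from English to French and back. If they are consistent, then translating repeatedly from a well-chosen sentence yields a nearly consistent distribution after polynomially many steps, even if this process takes exponentially long to mix. Now suppose that she has three translators, from English to French to German to English. Testing these for approximate consistency is PSPACE-complete. □

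We show that Examples 2 and 3 contain the only two obstructions to testing consistency (Theorem 3.1). We then classify all values of $\gamma$ (Theorem 3.2), and use both results to say when a PDG can be replaced by a conventional model (Theorem 4.2).

## 2 Syntax and Semantics

A *graph* is a directed multigraph without self-loops, with a distinguished node $\mathbb 1$ that has no incoming edges. A PDG $\mathcal M$ gives each node $X$ a finite set $\mathcal V(X)$ of values, with $|\mathcal V(\mathbb 1)|=1$. It gives each edge $L:X\to Y$ a cpd $p_L(Y\mid X)$ and weights $\alpha_L\ge0$ and $\beta_L>0$. A *world* is a setting of all the variables. A distribution $\mu$ on worlds has score $[\![\mathcal M]\!]_\gamma(\mu)=\mathit{Inc}(\mu)+\gamma\,\mathit{IDef}(\mu)$, where

$$\mathit{Inc}(\mu)=\sum_{L:X\to Y}\beta_L\,D\big(\mu_{XY}\,\big\|\,\mu_X\otimes p_L\big),\qquad \mathit{IDef}(\mu)=\sum_{L:X\to Y}\alpha_L H_\mu(Y\mid X)-H(\mu).$$

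Here $(\mu_X\otimes p_L)(x,y)=\mu_X(x)p_L(y\mid x)$, and we write $\mu_Xp_L$ for its marginal on $Y$. Logarithms are natural. Except in Section 4.1, all weights are 1.

Let $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma$ be the minimum score. The PDG is *consistent* if $\langle\!\langle\mathcal M\rangle\!\rangle_0=0$. Let $S$ be the set of worlds in which every $p_L(y\mid x)$ is positive, so that $\mu$ has finite score iff $\mu(S)=1$. If $S\neq\emptyset$ and $0<\gamma\le1$, the optimal distribution is unique. Its limit as $\gamma\to0$, written $[\![\mathcal M]\!]^*$, minimizes $\mathit{Inc}$ (Richardson and Halpern 2021, Propositions 3.2–3.4).

**Definition 2.1.** A *sampler* is a Boolean circuit, one of whose inputs is a uniformly random seed from a range specified in binary. A PDG is *succinct* if each $|\mathcal V(X)|$ is given in binary, and each $p_L$ is given by a sampler that maps $x$ and a seed to $y$. □

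Throughout, PDGs are succinct and $n$ is the length of their description. Thus there are at most $n$ nodes, $n$ edges, and $e^n$ worlds, and every positive $p_L(y\mid x)$ is at least $e^{-n}$. In all our hard instances the numbers $p_L(y\mid x)$ are also computable in polynomial time.

**Definition 2.2.** Each of the following problems takes a PDG $\mathcal M$ and an integer $k$ in unary.

- **Consistency:** decide whether $\mathcal M$ is consistent or $\langle\!\langle\mathcal M\rangle\!\rangle_0\ge1/k$, given that one of these holds.
- **Score$_\gamma$:** for a rational $\theta$, decide whether $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma\le\theta$ or $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma\ge\theta+1/k$, given that one of these holds.
- **Query$_\gamma$:** assuming $S\ne\emptyset$, estimate within $1/k$ the probability that the optimal distribution gives to an event described by a circuit. Query$_{0^+}$ uses $[\![\mathcal M]\!]^*$. □

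Recall that AM consists of the problems with constant-round interactive proofs. Both AM and $\mathrm{BPP}^{\mathrm{NP}}$ lie in the polynomial hierarchy PH, which is contained in PSPACE and collapses if it equals PSPACE.

## 3 Complexity

### 3.1 The Role of the Graph

**Definition 3.1.** A *loose collider* is a pair of edges $X\to Z\leftarrow Y$ such that $X$ is reachable by a directed path from neither $Y$ nor $\mathbb 1$. (So $X\notin\{Y,\mathbb 1\}$, but $Y=\mathbb 1$ is allowed.) The *skeleton* of a graph is the simple undirected graph obtained by deleting $\mathbb 1$ and forgetting directions and multiplicities. A graph is *tame* if it has no loose collider and its skeleton is a forest. Otherwise it is *wild*. □

The autoencoder and the pair of translators are tame. Example 2 is a loose collider, and the three translators form a cycle in the skeleton.

**Theorem 3.1.**

(a) *Consistency is in AM for PDGs with tame graphs, even when the graph is part of the input.*

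(b) *For every fixed wild graph, Consistency is PSPACE-complete, even with $k=1$, and Query$_{0^+}$ is PSPACE-hard, even for consistent PDGs.*

The hardness of queries does not rely on exact optimization. In our instances, every distribution whose $\mathit{Inc}$ is below an inverse polynomial reveals the answer. On the other side, we cannot expect polynomial time in (a), since two parallel edges $X\to Y$ can express that a formula is satisfiable.

Part (a) builds on the fact that locally agreeing marginals on a tree can be glued together (Vorob'ev 1962). A PDG does not supply those marginals, so we must show that suitable ones have small samplers. This may be contrasted with the work of Emerson (2026), who proved, for a related circuit encoding, that *exact* consistency of $X\rightleftarrows Y$ is PSPACE-complete. That graph is tame.

For part (b), we start from the interactive proof for PSPACE (Shamir 1992; Shen 1992), and view a prover as a flow through the verifier's states. Requiring that inflow equal outflow involves subtraction, which a mixture of distributions does not offer. However, a state can be written as a uniformly random point together with a claimed value of only $O(\log n)$ bits. We can therefore afford to put mass on all the values that are *not* claimed. Conservation of flow then says that a certain mixture is uniform, as in Example 2. A second construction transfers this to three pairwise marginals.

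These steps have precedents. Ito (2010) used complementation to remove negative coefficients from the linear programs of no-signaling provers. De Loera and Onn (2006) showed that three pairwise marginals can encode any linear program exactly; we need an encoding that keeps an inverse-polynomial gap at exponential size. Closest is the theorem of Liu (2026) that two-message quantum proofs with shared EPR pairs capture PSPACE. By a result of Kobayashi, Le Gall, and Nishimura (2019), it makes the analogue of Example 2 for quantum channels PSPACE-complete. Our Lemma A.3 is a classical counterpart of that theorem, and is the starting point for the classification.

### 3.2 The Role of $\gamma$

**Theorem 3.2.** *Fix a rational $\gamma\ge0$.*

(a) *If $\gamma<1$, then Score$_\gamma$ is PSPACE-complete, as is Query$_\gamma$ when $\gamma>0$. Two variables besides $\mathbb 1$, with polynomially many parallel edges, suffice for hardness.*

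(b) *If $\gamma=1$, then both problems can be solved in randomized polynomial time with an NP oracle.*

(c) *If $\gamma>1$, then Score$_\gamma$ is NEXP-complete, even on a fixed graph that depends only on $\gamma$.*

The three cases reflect the sign of the coefficient $\gamma-1$ with which each $H_\mu(Y\mid X)$ enters the score. If it is negative, an edge can insist that $Y$ be random given $X$, like a verifier's coin. If it is positive, an edge can insist that $Y$ be determined by $X$ alone, like the answer of an isolated prover. If it is zero, the PDG is a factor graph (Richardson and Halpern 2021, Theorem 4.3), and (b) follows from approximate counting.

## 4 Relationships to Other Models

### 4.1 PDGs as Sequences of Factor Graphs

Our PSPACE upper bounds come from an iteration that works for weighted PDGs as well. Suppose that $S\ne\emptyset$, that $b_L:=\beta_L-\gamma\alpha_L\ge0$ for all $L$, and that $\Lambda:=\gamma+\sum_Lb_L>0$. Let $\mu_0$ be uniform on $S$, and for $w\in S$ set

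$$\mu_{t+1}(w)\;\propto\;\mu_t(w)^{1-\gamma/\Lambda}\prod_{L:X\to Y}\left(\frac{p_L(y\mid x)^{\beta_L}}{\mu_t(y\mid x)^{b_L}}\right)^{1/\Lambda},\tag{1}$$

where $x$ and $y$ are the values of $X$ and $Y$ in $w$. Each $\mu_t$ is a factor graph with one factor per edge, and updating the factors requires only its edge marginals.

**Proposition 4.1.** *Suppose that one of the following holds.*

(i) *$\gamma>0$, $\sigma=\gamma$, and $\mu^*$ is optimal.*

(ii) *$\gamma=0$, all weights are 1, the graph is tame, all $N$ nodes are reachable from $\mathbb 1$, $\sigma=1/N$, and $\mu^*=[\![\mathcal M]\!]^*$.*

*Then, for all $t\ge1$,*

$$D(\mu^*\|\mu_t)\le n(1-\sigma/\Lambda)^t,\qquad [\![\mathcal M]\!]_\gamma(\mu_t)-\langle\!\langle\mathcal M\rangle\!\rangle_\gamma\le\Lambda n(1-\sigma/\Lambda)^t.$$

The iteration is entropic mirror descent, and the analysis uses relative smoothness (Bauschke, Bolte, and Teboulle 2017; Lu, Freund, and Nesterov 2018). Case (ii) covers Example 1 even when it is inconsistent: $O(\log(nk))$ factor graph computations bring us within $1/k$ of $[\![\mathcal M]\!]^*$.

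### 4.2 PDGs as Single Models

In (1), each factor is defined through the marginals of the previous factor graph, so it need not have a small circuit. Could some other small model do instead? Variational methods presuppose that one does. We use a generous notion of a model.

**Definition 4.1.** An *oracle sampler* is a sampler that may contain gates deciding SAT. A class of PDGs is *compilable at $\gamma$* if, for every member with $S\neq\emptyset$ and every $k$, some oracle sampler of size $\mathrm{poly}(n,k)$ generates a distribution with score at most $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma+1/k$. □

The sampler need only exist. Oracle samplers include generative networks and Markov chains run for polynomial time. They also approximate every factor graph with hidden variables and nonnegative integer factors computed by circuits. In particular, a class is compilable whenever such factor graphs, of size $\mathrm{poly}(n,k)$, come within total variation distance $1/k$ of an optimal distribution.

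**Theorem 4.2.** *Assume that $\mathrm{PH}\ne\mathrm{PSPACE}$.*

(a) *The consistent PDGs on a graph $G$ are compilable at $0$ iff $G$ is tame.*

(b) *For rational $\gamma\ge0$, the class of all PDGs is compilable at $\gamma$ iff $\gamma=1$.*

## 5 Discussion

With cpds given by circuits, the questions that Richardson and Halpern raised have sharp answers.

- A variational family can be relied on to contain a nearly consistent distribution only when the graph is tame. Treewidth does not draw this line, since Example 2 is a tree.
- The correspondence with factor graphs at $\gamma=1$ does not extend to any other $\gamma$, even approximately.
- For $\gamma<1$, repeated factor graph inference still suffices.

The first two conclusions assume $\mathrm{PH}\ne\mathrm{PSPACE}$.

Several questions remain. On tame graphs our AM bound concerns Consistency; we have not classified the problem of approximating a large inconsistency. For Query$_{0^+}$ we prove only a lower bound. Finally, Theorem 3.1 allows arbitrary cpds on ordinary edges. Encoding a hyperedge forces some cpds to be projections, which can make a wild graph easy, as it does for Bayesian networks. A classification of hypergraphs would have to settle the complexity of approximate bipartite matching in succinct graphs, which we leave open.

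## Ethics Statement

These are worst-case results. They show that failing to train a joint model need not mean that its components disagree. They do not show that auditing any particular collection of models is infeasible.

## A Proofs

### A.1 Preliminaries

We write $d$ for total variation distance, and use three known facts.

- **(F1)** Given a circuit, possibly with gates for an oracle $O$, one can estimate its number of satisfying inputs within a factor $1+1/k$, and sample one within distance $1/k$ of uniform, in randomized time polynomial in $k$ and the circuit size, with an $\mathrm{NP}^O$ oracle (Stockmeyer 1983; Jerrum, Valiant, and Vazirani 1986).
- **(F2)** The problem of accepting two samplers at distance at most $1/3$ and rejecting two at distance at least $2/3$ is in AM (Sahai and Vadhan 2003; Fortnow 1987). An extra initial message from the prover does not enlarge AM (Babai and Moran 1988). Our seeds can be simulated by fair bits with exponentially small error.
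- **(F3)** Every NEXP language has a two-prover one-round proof with completeness 1 and soundness error at most $1/2$ (Babai, Fortnow, and Lund 1991; Feige and Lovász 1992).

Let $\mathrm{viol}(\mu)=\max_L d(\mu_{XY},\mu_X\otimes p_L)$. Pinsker's inequality gives $\mathit{Inc}(\mu)\ge2\,\mathrm{viol}(\mu)^2$. To *repair* $\mu$ is to move all its mass outside $S$ to one fixed world in $S$. Membership in $S$ is an NP predicate, so an oracle sampler can perform this step.

**Lemma A.1.**

(a) *If $\mathrm{viol}(\mu)\le\delta<1/n$, then $S\neq\emptyset$ and the repair $\mu'$ has $\mathit{Inc}(\mu')\le6n^3\delta$.*

(b) *For fixed $\gamma$, the scores of two distributions on $S$ at distance at most $\delta$ differ by $O(n^2\sqrt\delta)$.*

(c) *Let $\mathcal M^\ell$ have the same graph as $\mathcal M$, with $\ell$-tuples as values and cpds acting independently on the coordinates. Then $\langle\!\langle\mathcal M^\ell\rangle\!\rangle_0=\ell\langle\!\langle\mathcal M\rangle\!\rangle_0$.*

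*Proof.* (a) For each edge, the event $p_L(y\mid x)=0$ has probability at most $\delta$. So $\mu(S)\ge1-n\delta>0$ and $\mathrm{viol}(\mu')\le(2n+1)\delta$. If distributions $a,c$ satisfy $a\le e^nc$ pointwise, then

$$D(a\|c)\le\sum_{a>c}\Big[(a-c)\log\frac ac+c\log\frac ac\Big]\le(n+1)\,d(a,c).$$

Apply this to $\mu'_{XY}$ and $\mu'_X\otimes p_L$, and sum over the edges.

(b) The score is the expectation of a function bounded by $n^2$, plus $O(n)$ entropies with bounded coefficients. By the standard continuity bound for entropy, each of these changes by at most $n\delta+2\sqrt\delta$.

(c) Since $H(Y_1,\dots,Y_\ell\mid X_1,\dots,X_\ell)\le\sum_iH(Y_i\mid X_i)$, the $\mathit{Inc}$ of a distribution is at least the sum of those of its $\ell$ coordinate marginals. Products attain equality. ∎

**Lemma A.2.** *In a graph with no loose collider, each component $C$ of the skeleton is of one of two kinds:*

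- anchored*: every node of $C$ is reachable from $\mathbb 1$;*
- floating*: no node of $C$ is reachable from $\mathbb 1$, all of $C$ is reachable from one strongly connected component $K\subseteq C$, and all other strongly connected components in $C$ are single nodes.*

*Proof.* Suppose that some but not all nodes of $C$ are reachable from $\mathbb 1$. Then some edge $X\to Z$ leads from an unreachable node to a reachable one. Together with the last edge of a path from $\mathbb 1$ to $Z$, it is a loose collider.

Suppose that no node of $C$ is reachable from $\mathbb 1$, and choose a strongly connected component $K\subseteq C$ with no incoming edges. If some node of $C$ is unreachable from $K$, then some edge $X\to Z$ leads from such a node to a reachable one. As $Z\notin K$, the last edge of a path from $K$ to $Z$ again gives a loose collider. Finally, any other strongly connected component $K'$ is entered by an edge $X\to Z$. If $|K'|\ge2$, then $Z$ has a parent $Y\in K'$, and $X$ is not reachable from $Y$. This too is a loose collider. ∎

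### A.2 The Iteration

*Proof of Proposition 4.1.* Write $F$ for the score. Let $D_L(\nu\|\mu)=D(\nu_{XY}\|\mu_{XY})-D(\nu_X\|\mu_X)$, which lies between $0$ and $D(\nu\|\mu)$. Define

$$\Delta(\nu)=\gamma D(\nu\|\mu_t)+\sum_Lb_LD_L(\nu\|\mu_t)\le\Lambda D(\nu\|\mu_t),$$

$$g(w)=\gamma\log\mu_t(w)+\sum_L\big[b_L\log\mu_t(y\mid x)-\beta_L\log p_L(y\mid x)\big].$$

Expanding the score gives $F(\nu)=\mathbb E_\nu g+\Delta(\nu)$ for every $\nu$ on $S$. Equation (1) says that $g=\Lambda\log(\mu_t/\mu_{t+1})+c$ for a constant $c$. Hence

$$F(\nu)=c+\Lambda D(\nu\|\mu_{t+1})-\Lambda D(\nu\|\mu_t)+\Delta(\nu).$$

Taking $\nu=\mu_{t+1}$ gives $F(\mu_{t+1})\le c$. Provided that $\Delta(\mu^*)\ge\sigma D(\mu^*\|\mu_t)$, taking $\nu=\mu^*$ then gives

$$F(\mu_{t+1})-F(\mu^*)+\Lambda D(\mu^*\|\mu_{t+1})\le(\Lambda-\sigma)D(\mu^*\|\mu_t).$$

Both bounds follow, since $\mu^*$ is optimal and $D(\mu^*\|\mu_0)\le n$.

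The proviso is immediate in case (i). In case (ii), $\mu_t$ is Markov on the skeleton, because it factors over it. So is the optimum for each $0<\gamma\le1$, since the Markov distribution uniquely maximizes entropy given the node and edge marginals on a forest. Hence so is the limit $\mu^*$.

Root the trees. By the chain rule, $D(\mu^*\|\mu_t)$ is a sum of at most $N$ terms, each bounded by the divergence between the marginals on one node or one adjacent pair. Each such divergence is at most the sum of the $D_L$ along a walk from $\mathbb 1$ with distinct edges, and so is at most $\Delta(\mu^*)$. ∎

*The PSPACE upper bounds.* Emptiness of $S$ can be tested in polynomial space. For fixed $0<\gamma\le1$, polynomially many steps of (1) determine the optimal score and, by Pinsker's inequality, any query to the required accuracy. For $\gamma=0$, apply case (i) with $\alpha=0$ and $\gamma=1/(4nk)$, which changes the objective by at most $1/(4k)$.

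To carry out the steps, represent $\mu_t$ by unnormalized log-weights $u_t:S\to\mathbb R$, with $u_0=0$. Each $\log\mu_t(y\mid x)$ is a difference of two log-sum-exps of $u_t$. Thus the map $u_t\mapsto u_{t+1}$ is 3-Lipschitz in the sup norm, and $\|u_t\|_\infty\le3^t\,\mathrm{poly}(n,k)$. Polynomially many bits therefore suffice for both magnitude and precision.

A log-sum-exp can be evaluated in polynomial space by finding the maximum, subtracting it, and accumulating the terms one at a time. We compute $u_t(w)$ recursively, recomputing values of $u_{t-1}$ whenever they are needed. The recursion has polynomial depth and uses polynomial space at each level. ∎

### A.3 Tame Graphs

*Proof of Theorem 3.1(a).* Given a distribution $\nu_X$ for each variable, put $\pi_L=\nu_X\otimes p_L$ for each edge $L:X\to Y$. Call the family *$\delta$-calibrated* if

- $d(\nu_Xp_L,\nu_Y)\le\delta$ for each edge, and
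- $d(\pi_L,\pi_{L'})\le\delta$ whenever $L$ and $L'$ join the same two variables, in either direction.

*Step 1: calibration implies near-consistency.* Root each tree of the skeleton, and choose one edge $L$ for each adjacent pair. Generate $\mu$ by drawing each root $X$ from $\nu_X$, and each child from the conditional of $\pi_L$ given its parent (arbitrarily where this is undefined).

Both marginals of $\pi_L$ are within $\delta$ of the corresponding $\nu$. By induction, a node $X$ at depth $j$ has $d(\mu_X,\nu_X)\le2j\delta$, and its joint law with a child is within $(2j+1)\delta$ of the chosen $\pi_L$. For every edge, it follows that both $\mu_{XY}$ and $\mu_X\otimes p_L$ are within $2n\delta$ of $\pi_L$. So $\mathrm{viol}(\mu)\le4n\delta$. If $\delta\le\delta_1:=1/(25n^4k)$, Lemma A.1(a) gives $\langle\!\langle\mathcal M\rangle\!\rangle_0<1/k$.

*Step 2: a consistent PDG has $\delta$-calibrated samplers of size $\mathrm{poly}(n,1/\delta)$.* Let $\mu$ satisfy all the cpds. In an anchored component, sampling along a path from $\mathbb 1$ to $X$ produces exactly $\mu_X$, and we take this as $\nu_X$.

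In a floating component, fix a root $O\in K$. Every tree edge carries a *forward* edge of the PDG, directed away from $O$. Composing these gives kernels $P_Y$ with $\mu_OP_Y=\mu_Y$. For $Y\in K$ there is also a path back, giving a kernel $Q_Y$ with $\mu_YQ_Y=\mu_O$. Choose $x_0$ with $\mu_O(x_0)\ge e^{-n}$. Let $\xi_t$ be the law after $t$ steps from $x_0$ of the chain

$$\frac1{|K|}\sum_{Y\in K}P_YQ_Y,$$

and let $h_t=D(\xi_t\|\mu_O)$, so that $h_0\le n$. By convexity and data processing,

$$h_t-h_{t+1}\ge\frac1{|K|}\sum_{Y\in K}\big[h_t-D(\xi_tP_Y\|\mu_Y)\big],$$

and every bracket is nonnegative. For some $t<\lceil n^2/\delta^2\rceil$, every bracket is therefore at most $\delta^2$. Set $\nu_Y=\xi_tP_Y$ throughout the component. Its support is contained in that of $\mu_Y$.

Let $Y$ be a child of $X$. Every forward edge $L$ between them has $\pi_L(x,y)=\nu_X(x)\mu(y\mid x)$, with marginals $\nu_X$ and $\nu_Y$. If there is a backward edge $L'$, then $Y\in K$ by Lemma A.2, and $\pi_{L'}(x,y)=\nu_Y(y)\mu(x\mid y)$. Thus

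$$D(\pi_L\|\pi_{L'})=D(\nu_X\|\mu_X)-D(\nu_Y\|\mu_Y)\le h_t-D(\nu_Y\|\mu_Y)\le\delta^2.$$

Pinsker's inequality gives calibration.

*Step 3: the protocol.* Let $\ell=\lceil12/\delta_1^2\rceil$ and $\delta=1/(200n^2\ell)$. The prover sends $(x_0,t)$ for each floating component, which determines the samplers $\nu_X$. Calibration compares at most $2n^2$ pairs of samplable distributions. Form one sampler that outputs $\ell$ independent draws from the first member of every pair, and another for the second members.

If $\mathcal M$ is consistent, Step 2 gives a message for which these two samplers are within $0.01$. If $\langle\!\langle\mathcal M\rangle\!\rangle_0\ge1/k$, then by Step 1 every message leaves some pair more than $\delta_1$ apart. Hoeffding's inequality then puts the two samplers at distance at least $1-2e^{-\ell\delta_1^2/2}>0.99$. Now apply (F2). ∎

### A.4 Wild Graphs

Let $\varphi$ be a quantified CNF formula with $m\ge1$ variables and truth value $b^*\in\{0,1\}$. Computing $b^*$ is PSPACE-hard even if each variable occurs at most three times. (Replace the occurrences of $v$ by fresh innermost existential variables $v_1,\dots,v_s$, and add the implications $v\Rightarrow v_1\Rightarrow\dots\Rightarrow v_s\Rightarrow v$.) Let $T=m(m+1)+1$, and let $\mathbb F$ be a field of prime order $q\in[16T,32T]$.

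Following Shen, we define polynomials $f_0,\dots,f_{T-1}$ on $\mathbb F^m$. Let $f_{T-1}$ be the usual arithmetization of the CNF. For $t<T-1$, the polynomial $f_t$ comes from $f_{t+1}$ by an operation on one coordinate $i=i_t$. Writing $a_c=f_{t+1}(x[i\leftarrow c])$, the value $f_t(x)$ is

$$\mathrm{op}_t(x,a_0,a_1)\;=\;(1-x_i)a_0+x_ia_1,\quad\text{or}\quad a_0a_1,\quad\text{or}\quad1-(1-a_0)(1-a_1).$$

These are linearization, $\forall$, and $\exists$. Working outward through the quantifiers, we linearize all $m$ coordinates before applying each one. Every $f_t$ then has degree at most 3 in each variable, and $f_0$ is the constant $b^*$.

**Construction A.1.** Let $B$ be $\{1\}$ or $\{0,1\}$. A *row* is a triple $w=(t,x,g)$, where $0\le t<T$, $x\in\mathbb F^m$, and $g$ is a univariate polynomial of degree at most 3.

- If $t<T-1$, the row's *claim* is $\mathrm{op}_t(x,g(0),g(1))$.
- If $t=T-1$, its claim is $f_{T-1}(x)$, and it *announces* a bit $b$. This bit is $0$ if $0\in B$ and $g(0)=0$, and is $1$ otherwise.

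An *outcome* is a tuple $(t,x,v,u)$ with $v,u\in\mathbb F$. It is *true* if $v=f_t(x)$. Let $W$ and $\Omega$ be the sets of rows and outcomes. For a seed $(v,r)\in\mathbb F^2$, define

$$\Gamma(w;v,r)=\begin{cases}(t,x,v,r)&\text{if $v$ is not the claim of $w$},\\(t+1,\ x[i_t\leftarrow r],\ g(r),\ x_{i_t})&\text{if $v$ is the claim and }t<T-1,\\(0,x,b,r)&\text{if $v$ is the claim and }t=T-1.\end{cases}$$

This map is computable in polynomial time. Let $P$ be the cpd that it samples, and let $U$ be uniform on $\Omega$. For each $(t,x)$, exactly one row is *honest*: it has $g(r)=f_{t+1}(x[i_t\leftarrow r])$ if $t<T-1$, and $g\equiv b^*$ otherwise. Its claim is $f_t(x)$. Let $W_b$ be the set of rows that announce $b$. □

**Lemma A.3.**

(a) *For each row, distinct seeds give distinct outcomes. Each outcome $z$ has between $1$ and $2q^4$ preimages under $\Gamma$, which can be listed in polynomial time.*

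(b) *If $b^*\in B$, each outcome has exactly one preimage whose row is honest.*

(c) *If $\lambda$ is a distribution on rows with $d(\lambda P,U)\le q^{-2}$, then $\lambda(W_{b^*})-\lambda(W_{1-b^*})\ge2/q$.*

*Proof.* Injectivity in the seed is clear from the formula. Given $z$ and $g$, at most one preimage comes from the first case of $\Gamma$, and at most one from the other two. Both candidates can be read off from $z$ and $g$.

A false outcome $(t,x,v,u)$ comes from the honest row at $(t,x)$, with seed $(v,u)$. A true outcome $(t+1,x,v,u)$ comes from the honest row at $(t,x[i_t\leftarrow u])$, with $r=x_{i_t}$. If $b^*\in B$, a true outcome $(0,x,b^*,u)$ comes from the honest row at $(T-1,x)$. There are exactly $|\Omega|$ pairs of an honest row and a seed, so (b) follows. If $b^*\notin B$, then $b^*=0$, and $(0,x,0,u)$ comes from the row $(0,x,g\equiv1)$, whose claim is 1. This completes (a).

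For (c), we bound the probability that a row yields a true outcome. If its claim is correct, this probability is at most $1/q$, and it is zero if the row announces $1-b^*$. If its claim is incorrect, then $t<T-1$ and $g$ is not the honest polynomial, so the two agree on at most three points. The probability is then at most $1/q+3/q^2$. Under $U$ it is $1/q$. With $e=\lambda(W_{1-b^*})$, we get

$$1/q-1/q^2\le(1-e)(1/q+3/q^2),$$

so $e\le4/q$.

Outcomes with first coordinate $T-1$ have probability $1/T\ge16/q$ under $U$, and at most $\lambda(W_0\cup W_1)+1/q$ under $\lambda P$. So $\lambda(W_0\cup W_1)\ge14/q$, and the difference in (c) is at least $14/q-8/q$. ∎

We next encode this mixture in three pairwise marginals. Let $R=q^2$, identify seeds with $\mathbb Z_R$, and let $\deg z$ be the number of preimages of $z$. Consider three variables

$$X_1=(w,s)\in W\times\mathbb Z_R,\qquad X_2=y\in\mathbb Z_R,\qquad X_3=(j,z)\in\mathbb Z_R\times\Omega.$$

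We define their pairwise distributions as follows.

- $\pi_{12}$ is uniform.
- Under $\pi_{13}$, the values $w,s,j$ are independent and uniform, and $z=\Gamma(w;s+j)$.
- Under $\pi_{23}$, the pair $(j,z)$ has the same law as under $\pi_{13}$. Then $y=j+1$ with probability $1/\deg z$, and $y=j$ otherwise.

Since $j$ is uniform and independent of $z$, these agree on their single-variable marginals $\pi_1,\pi_2,\pi_3$, which have full support.

The three marginals and all six conditionals have polynomial-size samplers. Given $(j,z)$, we obtain $X_1$ from a uniform preimage of $z$. Given $y$, we sample $z$, then the bit $y-j$, and solve for $j$. The other cases are immediate. A uniform choice among $\deg z$ items can be made exactly with a seed range of size $(2q^4)!$.

Let $E_b$ be the event that $y=j+1$ and $w\in W_b$, and put $\eta=1/(14q^8)$.

**Lemma A.4.** *If $b^*\in B$, some joint distribution has marginals $\pi_{12},\pi_{13},\pi_{23}$. For either choice of $B$, if the three pairwise marginals of $\mu$ are within $2\eta$ of these, then $\mu(E_{b^*})-\mu(E_{1-b^*})\ge q^{-5}$.*

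*Proof.* For the first claim, draw from $\pi_{13}$, and let $y=j+1$ if $w$ is honest and $y=j$ otherwise. Then $y$ is uniform given $(w,s)$. Given $(j,z)$, the pair $(w,s+j)$ is a uniform preimage of $z$, so Lemma A.3(b) gives the marginal $\pi_{23}$.

For the second, let $\delta=2\eta$ and $a(x,i)=\mu(X_1=x,\ j=i,\ y=i+1)$. If $y\in\{j,j+1\}$ held always, we would have

$$\mu(X_1=x,\ j=i)-\mu(X_1=x,\ y=i)=a(x,i)-a(x,i-1).$$

That condition fails with probability at most $\delta$, and each of the two distributions on the left is within $2\delta$ of uniform in $\ell_1$. Hence $\sum_{x,i}|a(x,i)-a(x,i-1)|\le6\delta$. If $\bar a$ is obtained by averaging $a$ over $i$, it follows that $\|a-\bar a\|_1\le6R\delta$.

Let $\kappa=\mu(y=j+1)$, and let $\lambda$ be the law of $w$ given this event (arbitrary if $\kappa=0$). Push $a$ and $\bar a$ forward by $((w,s),i)\mapsto\Gamma(w;s+i)$. The image of $\bar a$ is $\kappa\lambda P$. The image of $a$ is within $2\delta$ in $\ell_1$ of $z\mapsto\mu(y=j+1,z)$, since $z\ne\Gamma(w;s+j)$ with probability at most $\delta$. That measure is within $2\delta$ of its counterpart under $\pi_{23}$, which gives each $z$ mass $1/(|W|R)=q^{-4}/|\Omega|$. Therefore

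$$\|\kappa\lambda P-q^{-4}U\|_1\le7R\delta=q^{-6}.$$

It follows that $|\kappa-q^{-4}|\le q^{-6}$ and $d(\lambda P,U)\le q^{-2}$. By Lemma A.3(c), the required difference is at least $2\kappa/q\ge q^{-5}$. ∎

**Lemma A.5.** *Fix a wild graph $G$. From $\varphi$ and $B$ we can compute in polynomial time a PDG on $G$, events $E_0,E_1$, and $\varepsilon\ge1/\mathrm{poly}(q)$ such that*

1. *the PDG is consistent if $b^*\in B$;*
2. *$\mathit{Inc}(\mu)\le\varepsilon$ implies $\mu(E_{b^*})-\mu(E_{1-b^*})\ge q^{-5}$;*
3. *$E_0=\emptyset$ if $B=\{1\}$.*

*Proof.* In each case we choose a $\delta$ and set $\varepsilon=2\delta^2$, so that in proving (2) we may assume $\mathrm{viol}(\mu)\le\delta$. Property (3) holds because $W_0=\emptyset$ when $B=\{1\}$.

*Case 1: there is a loose collider $X\to Z\leftarrow Y$.* Let $A$ consist of $X$ and its ancestors. It contains none of $\mathbb 1,Y,Z$, and no edge enters it from outside. Give the nodes of $A$ the value set $W$, give $Z$ the value set $\Omega$, and give all other nodes a single value. Edges within $A$ carry the identity, edges from $A$ to $Z$ carry $P$, and all other edges into $Z$ carry $U$. The remaining edges have one-valued targets.

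If $b^*\in B$, put the same uniform honest row on all of $A$ and draw $Z$ from $P$. By Lemma A.3(b), this satisfies every edge. For (2), let $\delta=1/(2q^2)$ and $E_b=\{X\in W_b\}$. The two collider edges give $d(\mu_XP,U)\le2\delta$, and Lemma A.3(c) applies.

*Case 2: there is no loose collider.* Then some component $C$ of the skeleton contains a cycle. If $C$ is floating, this cycle contains two nodes of $K$. To see this, choose an edge of $G$ for each step of the cycle. Either these form a directed cycle, or two of them enter the same node from distinct nodes. In the latter case the two sources are reachable from each other, as the collider is not loose. Either way, Lemma A.2 places two nodes of the cycle in $K$.

Cut the cycle into three nonempty paths, separating those two nodes if $C$ is floating. Extend the paths to a partition of $C$ into connected sets $C_1,C_2,C_3$, which are pairwise adjacent. Nodes in $C_i$ take the values of $X_i$, and nodes outside $C$ take a single value. Put

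$$\pi'_{ij}=(1-\eta)\pi_{ij}+\eta\,(\pi_i\times\pi_j).$$

Edges within a part carry the identity. Edges from $C_i$ to $C_j$ carry the conditional of $\pi'_{ij}$, and edges from $\mathbb 1$ to $C_i$ carry $\pi_i$. If $b^*\in B$, mix the joint distribution of Lemma A.4 with $\pi_1\times\pi_2\times\pi_3$ in proportions $1-\eta$ and $\eta$, and copy $X_i$ to all of $C_i$. This satisfies every edge.

For (2), let $G$ have $N$ nodes, and let $\delta=\eta^2/(5N)$. For $X\in C_i$ write $e(X)=d(\mu_X,\pi_i)$, and put $e(\mathbb 1)=0$. Every edge $X\to Y$ into $C$ satisfies $e(Y)\le e(X)+\delta$. An edge between different parts satisfies $e(Y)\le(1-\eta)e(X)+\delta$.

If $C$ is anchored, then $e\le N\delta$ throughout $C$. If $C$ is floating, some $O\in K$ lies on a closed walk of length at most $2N$ that changes parts. Then $e(O)\le(1-\eta)e(O)+2N\delta$, and all of $C$ is reachable from $O$. In both cases, $e\le3N\delta/\eta$ throughout $C$.

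The marginal of $\mu$ on an edge between $C_i$ and $C_j$ is thus within $4N\delta/\eta$ of $\pi'_{ij}$. Except with probability at most $N\delta$, the nodes within each part all have the same value. Take one representative $X_i$ from each part. Their pairwise marginals are within $5N\delta/\eta=\eta$ of the $\pi'_{ij}$, and so within $2\eta$ of the $\pi_{ij}$. Now apply Lemma A.4. ∎

*Proof of Theorem 3.1(b).* Take $B=\{1\}$. If $\varphi$ is true, the PDG of Lemma A.5 is consistent. If $\varphi$ is false, properties (2) and (3) show that $\mathit{Inc}(\mu)>\varepsilon$ for all $\mu$. Lemma A.1(c), with $\ell=\lceil1/\varepsilon\rceil$, raises the gap to 1. Membership in PSPACE was shown in Section A.2.

For queries, take $B=\{0,1\}$. The PDG is then always consistent, so $\mathit{Inc}([\![\mathcal M]\!]^*)=0$. Estimating the probabilities of $E_0$ and $E_1$ within $q^{-5}/3$ determines $b^*$. ∎

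### A.5 Other Values of $\gamma$

*Proof of Theorem 3.2.* (a) The upper bounds are in Section A.2. For hardness, take the PDG $X\to Z\leftarrow\mathbb 1$ of Lemma A.5, with cpds $P$ and $U$, and write $I$ for its $\mathit{Inc}$. Each row of $P$ is uniform on $q^2$ outcomes. So, for $\mu$ on $S$,

$$I(\mu)=c-H_\mu(Z\mid X)-H_\mu(Z),\qquad\text{where }c=\log(q^2|\Omega|).$$

After replacing each edge by $\ell$ parallel copies, the score is

$$\ell\gamma c+\ell(1-\gamma)I(\mu)-\gamma H(\mu).$$

Let $h=\log(|W||\Omega|)$, and choose a polynomially bounded $\ell$ with $\ell(1-\gamma)\varepsilon\ge h+2$.

For $B=\{1\}$, the minimum is at most $\ell\gamma c$ if $\varphi$ is true, and at least $\ell\gamma c+2$ if it is false. Any rational $\theta\in[\ell\gamma c,\ell\gamma c+1]$ gives the reduction with $k=1$. For $B=\{0,1\}$, the minimum is at most $\ell\gamma c$, so the optimal distribution has $I(\mu)\le\varepsilon$. Its probabilities for $E_0$ and $E_1$ determine $b^*$.

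(b) Let $\mathcal Z=\sum_w\prod_Lp_L(y\mid x)$. An NP oracle can test whether $\mathcal Z=0$. Otherwise, the score is $D\big(\mu\,\big\|\,\mathcal Z^{-1}\prod_Lp_L\big)-\log\mathcal Z$. Consider the tuples consisting of a world and one seed per edge, such that each sampler maps $x$ and its seed to $y$. Their number is $\mathcal Z$ times the product of the seed ranges, and the world in a uniformly chosen tuple has the optimal distribution. Now apply (F1).

(c) For membership in NEXP, guess a distribution on $S$ with polynomially many bits per world, and evaluate its score. By Lemma A.1(b), this precision suffices.

For hardness, take a verifier from (F3). It has a uniform seed $\rho$, asks questions $Q_1,Q_2$ that are functions of $\rho$, and receives answers $A_1,A_2$ from a set of size $a$. Let $\ell=\lceil(\gamma+1)/(\gamma-1)\rceil$. Build a PDG with a variable for the triple $(\rho,A_1,A_2)$, and deterministic edges from it to variables for $\rho$, $Q_1$, $Q_2$, $A_1$, $A_2$, and the verdict. Add

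- an edge from $\mathbb 1$ to $\rho$ with the uniform distribution,
- an edge from $\mathbb 1$ to the verdict with all its mass on acceptance, and
- for each $i$, $\ell$ parallel edges $Q_i\to A_i$ with uniform cpds.

A distribution with finite score obeys the deterministic edges and always accepts. With $c=2\ell\log a$, its score is

$$c+D(\mu_\rho\|\mathrm{unif})+\ell(\gamma-1)\sum_iH_\mu(A_i\mid Q_i)-\gamma H_\mu(A_1,A_2\mid\rho).$$

Perfect deterministic provers, with a uniform seed, give score exactly $c$.

Conversely, $H_\mu(A_1,A_2\mid\rho)\le\sum_iH_\mu(A_i\mid Q_i)$, so the score is at least

$$c+D(\mu_\rho\|\mathrm{unif})+\sum_iH_\mu(A_i\mid Q_i).$$

Suppose that the score is at most $c+1/8$, and let prover $i$ give the most likely value of $A_i$ given $Q_i$. Since $1-p_{\max}\le-\log p_{\max}\le H(p)$ for every distribution $p$, these answers differ from $(A_1,A_2)$ with probability at most $1/8$. By Pinsker's inequality, $\mu_\rho$ is within $1/4$ of uniform. The provers therefore win with probability at least $5/8$, so the input is in the language. A rational $\theta\in[c,c+1/16]$ and $k=16$ complete the reduction. ∎

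### A.6 Compilation

We first justify the remark after Definition 4.1. Give a factor graph one extra hidden integer per factor, constrained to lie between 1 and the value of that factor. Its distribution is then a marginal of the uniform distribution on the satisfying inputs of a circuit, so (F1) provides an oracle sampler that approximates it. If the factor graph is close to an optimal distribution, so is the repaired output of this sampler, and Lemma A.1(b) bounds its score.

*Proof of Theorem 4.2.* For $\gamma=1$, the argument just given applies to the tuples in the proof of Theorem 3.2(b).

For a consistent PDG on a tame graph, take the calibrated samplers from Step 2 of Section A.3, and glue them as in Step 1. Drawing from a conditional of $\pi_L$ amounts to choosing a uniform seed among those that produce a given value, which (F1) does to any inverse-polynomial accuracy. We obtain an oracle sampler whose violation is at most any prescribed inverse polynomial. By Lemma A.1(a), repairing it gives $\mathit{Inc}\le1/k$.

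Conversely, suppose that all PDGs are compilable at some $\gamma\ne1$. Given an instance $(\mathcal M,\theta,k)$ of Score$_\gamma$, guess an oracle sampler of the size promised for accuracy $1/(3k)$. Check, within PH, that all its outputs lie in $S$. The score of its distribution $\mu$ is

$$\mathbb E_{w\sim\mu}\Big[\gamma\log\mu(w)+\sum_L\big((1-\gamma)\log\mu(y\mid x)-\log p_L(y\mid x)\big)\Big].$$

Each probability here is a ratio of numbers of seeds. So the integrand is polynomially bounded, and by (F1) it can be approximated to inverse-polynomial accuracy with an $\mathrm{NP}^{\mathrm{NP}}$ oracle. Averaging over polynomially many samples estimates the score within $1/(6k)$ with high probability. Accept if the estimate is at most $\theta+1/(2k)$.

On a yes-instance some guess is accepted with high probability, and on a no-instance every guess is rejected with high probability. Hence Score$_\gamma$ is solved at a fixed level of PH. It is PSPACE-hard by Theorem 3.2, so $\mathrm{PH}=\mathrm{PSPACE}$.

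This argument needs small samplers only for yes-instances. Taking $\gamma=\theta=0$ and using Theorem 3.1(b), it gives the same collapse if the consistent PDGs on a wild graph are compilable. ∎
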